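\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Rred}{R^{\mathrm{red}}_N}
\newcommand{\Rreg}{R^{\mathrm{reg}}_N}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Universal Coding at the Hagedorn Point\\ of Realizable Codes for the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A length function $\ell$ on the positive integers generates the Gibbs family
$P_\beta(x)\propto2^{-\beta\ell(x)}$. For the idealized lengths $\log_2x$ this is the zeta family, whose
minimax redundancy was shown by Merhav to be infinite once the range of $\beta$ reaches the Hagedorn
point $\beta=1$. We determine how much of this singularity survives when $\ell$ belongs to an actual uniquely
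decodable code. For every such code we find the minimax redundancy and regret of $N$ independent symbols over
$\beta\ge1+\delta$, up to an additive constant that depends on the code but not on $N$ or on $\delta\in[0,1]$.
For $\delta=0$ we characterize, up to $O(1)$, all growth rates that occur. They include $c\ln N$ for every
$c\in[\frac12,1)$, and each occurs for a code whose words are at most one bit longer than those of Elias $\delta$.
For the Elias $\omega$ code and the range $\beta\ge1$, both minimax quantities are
$\log_2N-\log^*N+O(1)$ bits, asymptotically twice the classical cost of one parameter, and we evaluate them to within $o(1)$.
We reach the same precision for a class of codes with exponents strictly between $\frac12$ and $1$.
Finally, for the zeta family itself, we give a formula whose error vanishes whenever $N\to\infty$ or
$\delta\to0$. It shows that the Clarke--Barron expansion holds uniformly in the margin.
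\end{abstract}

\section{Introduction}

A code for the integers is usually judged by how slowly its length function $\ell(x)$ grows. The
Kraft--McMillan inequality rules out the lengths $\log_2x$, and the $\gamma$, $\delta$ and $\omega$ codes of Elias
\cite{Elias75} approach them with increasing accuracy. A code also defines a
statistical model. The sources of maximum entropy for a given mean codeword length have the form
\begin{equation}
\label{gibbs}
P_\beta(x)=\frac{2^{-\beta\ell(x)}}{Z(\beta)},\qquad Z(\beta)=\sum_{x=1}^\infty2^{-\beta\ell(x)},
\end{equation}
and tuning $\beta$ is a natural way to adapt the code to data. Since (\ref{gibbs}) is a one-parameter exponential
family, one expects that not knowing $\beta$ costs about $\frac12\ln N$ nats on a block of $N$ symbols.

Our starting point is the paper of Merhav \cite{Merhav26}, which reads code length as energy and studies the idealized
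Hamiltonian $\calH(x)=\ln x$. Its partition function $\zeta(\beta)$ diverges at the Hagedorn point $\beta=1$.
Merhav proves that the minimax redundancy and regret are infinite for every $N$ if the parameter range reaches this point,
and that a margin $\delta$ costs about $\ln\ln(1/\delta)$ in the constant term, when $N\to\infty$ first.
He also points out that no actual code has this Hamiltonian. For an actual code $Z(1)\le1$, although the
energy fluctuations may still diverge at $\beta=1$.

This raises the question of how far the impossibility result extends to actual codes. Their minimax redundancy is finite,
and one might guess that the singularity leaves at most a trace in lower-order terms. In fact it can double the leading term.
Our results are the following.

\begin{enumerate}
\item \emph{A formula for every code} (Sec.~3.1). Let $w_k$ be the part of the Kraft sum contributed by
lengths in $[2^k,2^{k+1})$. Over $\beta\ge1+\delta$, the minimax redundancy and regret both equal
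\[
\ln\Bigl(\sqrt N+\sum_{k:\,2^k\delta\le1}\min\{Nw_k,\sqrt{Nw_k}\}\Bigr)+O(1).
\]
For a fixed code, the error is uniform in $N\ge1$ and $0\le\delta\le1$.

\item \emph{All possible growth rates} (Sec.~3.2). For $\delta=0$ the rates that occur are, up to $O(1)$, exactly
$\frac12\ln N+\ln f(\sqrt N)$, with $f$ positive, nondecreasing, concave and sublinear. Each is attained by a
code whose words are at most one bit longer than those of Elias $\delta$.

\item \emph{The Elias $\omega$ code doubles the cost of a parameter} (Sec.~4). Over $\beta\ge1$, its Gibbs family has minimax
redundancy and regret $\log_2N-\log^*N+O(1)$ bits. We determine both to within $o(1)$.

\item \emph{Exact constants} (Sec.~5). If the Kraft mass of length $n$ is asymptotically proportional to
$1/[n(\ln n)^a]$, with $1<a<2$, both quantities over $\beta\ge1$ equal $\frac1a\ln N$ plus explicit constants, up to $o(1)$.
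The same method evaluates them for the zeta family with margin $\delta\in(0,1]$, up to $o(1)$, as $\max\{N,1/\delta\}\to\infty$.
\end{enumerate}

The classical expansions, with leading term $\frac12\ln N$ and the Jeffreys integral in the constant, are due to Clarke and Barron
\cite{CB94} and Rissanen \cite{Rissanen96} for compact sets inside the parameter space; see \cite{TB24} for extensions.
Apart from \cite{Merhav26}, the closest work is that of Gr\"unwald and Harremo\"es \cite{GH09,Harremoes13}. They characterize when a
one-dimensional exponential family has finite redundancy and regret. They also exhibit a family, based on the exponentiated Cauchy
law, for which these are finite although the Jeffreys integral is infinite. Those results concern finiteness, whereas ours give the growth in
$N$. Their example has the tail of the borderline case $a=2$ in item~4, where the leading term is still $\frac12\ln N$ (Table~\ref{tab}).
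A cost of $\ln N$ for one parameter is familiar in non-regular models, such as a uniform law with an unknown endpoint \cite{GS97},
and general bounds in terms of Hellinger entropy are given in \cite{HO97}. We are not aware of a published
example of this rate in a one-parameter exponential family, or of a classification such as that in item~2.

\section{Background on Gibbs Families and Minimax Coding}

Let $\calH\ge0$ be a function on the positive integers such that $Z(\beta)=\sum_xe^{-\beta\calH(x)}$ is finite for all $\beta>1$.
Put $P_\beta(x)=e^{-\beta\calH(x)}/Z(\beta)$ and $\psi=\ln Z$. The mean energy is $\epsilon=-\psi'$, and the energy variance
$F=\psi''>0$ is the Fisher information. A \emph{code} will mean a uniquely decodable binary code for the positive integers,
with Hamiltonian $\calH=\ell\ln2$. For a code, $Z(1)\le1$, so $P_1$ exists and $\psi$ is continuous on $[1,\infty)$.
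If $\ell(x)\sim\log_2x$, then $Z(\beta)=\infty$ for $\beta<1$, so that $\beta=1$ is again the Hagedorn point.
Redundancies are in nats unless stated otherwise, and $\asymp$ means that a ratio lies between two positive constants.

Let $P_\beta^N$ be the law of $N$ independent symbols $\bX=(X_1,\ldots,X_N)$. For an interval $K$ of parameters,
the minimax redundancy and the minimax regret are
\[
\Rred(K)=\inf_Q\sup_{\beta\in K}D(P_\beta^N\|Q),\qquad
\Rreg(K)=\inf_Q\sup_{\beta\in K}\sup_{\bx}\ln\frac{P_\beta^N(\bx)}{Q(\bx)} .
\]
We write $R_N$ in statements that apply to both. By Shtarkov's theorem \cite{Shtarkov87},
$\Rred(K)\le\Rreg(K)=\ln S_N(K)$, where $S_N(K)=\sum_{\bx}\sup_{\beta\in K}P^N_\beta(\bx)$.

We shall use three elementary facts. First, mixing nearly optimal assignments for $K_1$ and $K_2$, with weights proportional to
$e^{R_N(K_i)}$, gives
\begin{equation}
\label{union}
e^{R_N(K_1\cup K_2)}\le e^{R_N(K_1)}+e^{R_N(K_2)}.
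\end{equation}
Second, if $K\subseteq K'$ and $S_N(K')<\infty$, the choice $Q=\sup_{\beta\in K'}P_\beta^N/S_N(K')$ gives
\begin{equation}
\label{nml}
\Rred(K)\le\ln S_N(K')-\inf_{\beta\in K}\bE_\beta\Delta_\beta(K'),\qquad
\Delta_\beta(K'):=\sup_{\beta'\in K'}\ln\frac{P^N_{\beta'}(\bX)}{P^N_\beta(\bX)}\ge0 .
\end{equation}
Third, with $h=\calH-\min\calH$ we have $F(\beta)\le\sum_xh(x)^2e^{-\beta h(x)}$. The positive values of $h$ are bounded away from
zero, so $F$ decays exponentially and
\begin{equation}
\label{cold}
\int_2^\infty\sqrt{F(\beta)}\,d\beta<\infty .
\end{equation}

The Jeffreys integral measures a family by the standard deviation of the energy. Near $\beta=1$ the total energy
$U=\sum_i\calH(X_i)$ can be far from Gaussian, and other measures of its spread are needed. For $\beta>1$, let $q_\beta$ be the quantile function of
$U-N\epsilon(\beta)$ under $P_\beta^N$, and let $\varphi_\beta(v)=\int_v^1q_\beta(s)\,ds$. This function is concave on $[0,1]$ and vanishes at both ends.
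Its maximum and its geometric mean are
\[
m_N(\beta)=\tfrac12\bE_\beta|U-N\epsilon(\beta)|,\qquad g_N(\beta)=\exp\int_0^1\ln\varphi_\beta(v)\,dv .
\]
Put $\Lambda_N(K)=\int_Km_N(\beta)\,d\beta$. By the Cauchy--Schwarz inequality, and because $U\ge0$,
\begin{equation}
\label{mbounds}
m_N\le\tfrac12\sqrt{NF},\qquad m_N=\bE(N\epsilon-U)_+\le N\epsilon=-N\psi' .
\end{equation}

The next lemma is a tool, for which we claim no priority. Its second part inserts Fisher's fiducial density \cite{Fisher30}
into the variational lower bound on mutual information \cite{Blahut72}.

\begin{lemma}
\label{tool}
For every interval $K$ of parameters and every $N\ge1$,
\[
S_N(K)=1+\Lambda_N(K),\qquad e^{\Rred(K)}\ge\int_Kg_N(\beta)\,d\beta\ge\frac{\Lambda_N(K)}e .
\]
\end{lemma}

\noindent{\em Proof.} By continuity and monotone convergence we may take $K=[a,b]\subset(1,\infty)$. The function
$\beta\mapsto P^N_\beta(\bx)$ is log-concave, so its maximum on $K$ is $P_a^N(\bx)+\int_a^b(\partial_\beta P^N_\beta(\bx))_+d\beta$.
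Since $\partial_\beta P_\beta^N=(N\epsilon-U)P_\beta^N$, summation over $\bx$ gives the identity.

Only finitely many $\bx$ have energy below a given level, so the values of $U$ can be listed as $E_0<E_1<\cdots$.
Set $\tilde U=j+\xi$ when $U=E_j$, where $\xi$ is independent and uniform on $[0,1)$. The distribution function
$G_\beta$ of $\tilde U$ is continuous, so $G_\beta(\tilde U)$ is uniform under $P_\beta^N$. Moreover,
\[
r(\beta|t):=\partial_\beta G_\beta(t)=\bE_\beta\bigl[(N\epsilon-U)\mathbf 1\{\tilde U\le t\}\bigr]=\varphi_\beta(G_\beta(t))\ge0 .
\]
Hence $\int_Kr(\beta|t)\,d\beta\le1$ and $\bE_\beta\ln r(\beta|\tilde U)=\ln g_N(\beta)$.
Now draw $\beta$ from the density $\pi=g_N/\int_Kg_N$. For any $Q$, Jensen's inequality gives
\[
\ln\int_Kg_N-\int_K\pi(\beta)D(P^N_\beta\|Q)\,d\beta
=\bE\ln\frac{Q(\bX)\,r(\beta|\tilde U)}{\pi(\beta)P^N_\beta(\bX)}
\le\ln\bE\frac{Q(\bX)\,r(\beta|\tilde U)}{\pi(\beta)P^N_\beta(\bX)}\le0 .
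\]
Finally, $\varphi_\beta$ lies above a triangle of height $m_N(\beta)$ with base $[0,1]$, and the geometric mean of such a triangle is $m_N(\beta)/e$. $\Box$

\section{The Kraft Profile and the Cost of Universality}

\subsection{A Formula for Every Code}

Define the \emph{Kraft profile} of a code by
\[
w_k=\sum_{x:\ 2^k\le\ell(x)<2^{k+1}}2^{-\ell(x)},\qquad k=0,1,2,\ldots,
\]
so that $\sum_kw_k\le1$. Let $\chi(t)=\min\{t,\sqrt t\}$ and
\[
\Phi_N(\delta)=\sqrt N+\sum_{k\ge0:\ 2^k\delta\le1}\chi(Nw_k).
\]

\begin{proposition}
\label{profile}
For every code there is a constant $C$ such that, for all $N\ge1$ and $0\le\delta\le1$,
\[
\bigl|R_N([1+\delta,\infty))-\ln\Phi_N(\delta)\bigr|\le C .
\]
\end{proposition}

The proof is given in Appendix~A. The idea is that $P_{1+u}$ resembles $P_1$ with the lengths above $1/u$ suppressed.
As $u$ decreases through $2^{-k}$, about $Nw_k$ of the $N$ symbols acquire lengths of order $2^k$. If $Nw_k$ is large, their
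fluctuations are Gaussian, and this octave of $u$ contains about $\sqrt{Nw_k}$ distinguishable sources. If $Nw_k$ is small,
the octave changes the sample only with probability about $Nw_k$. The Jeffreys integral would charge $\sqrt{Nw_k}$ in both cases.

We note two consequences. By monotone convergence, $R_N([1,\infty))=\frac12\ln N+O(1)$ if and only if
$\sum_k\sqrt{w_k}<\infty$. This includes Elias $\delta$, although its energy variance diverges as $\beta\downarrow1$.
Also, $\Phi_N(\delta)\le\sqrt N\bigl(1+\sqrt{1+\log_2(1/\delta)}\bigr)$ by Cauchy--Schwarz. Up to a constant, therefore, a code retains
at most half of the penalty $\ln\ln(1/\delta)$ of the idealized Hamiltonian.

For further examples, call a code \emph{of order $a>1$} if, for some $c>0$,
\begin{equation}
\label{order}
P_1\{\ell(X)=n\}\sim\frac{c}{n(\ln n)^a},\qquad n\to\infty .
\end{equation}
Its profile satisfies $w_k\asymp k^{-a}$ for large $k$. To obtain such a code, take $\lfloor2^n/[n(\ln n)^a]\rfloor$ words of each
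length $n\ge n_0$, with $n_0$ large enough for the Kraft--McMillan inequality. Assigned in increasing order, they have lengths
$\log_2x+\log_2\log_2x+a\log_2\log_2\log_2x+O(1)$. Table~\ref{tab} collects the resulting rates.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Length function & Minimax redundancy and regret over $\beta>1$\\
\hline
Elias $\gamma$, Elias $\delta$, order $a>2$ & $\frac12\ln N+O(1)$\\
order $a=2$ & $\frac12\ln N+\ln\ln N+O(1)$\\
order $1<a<2$ & $\frac1a\ln N+O(1)$\\
Elias $\omega$ (Sec.~4) & $\ln N-(\ln2)\log^*N+O(1)$\\
idealized, $\log_2x$ (from \cite{Merhav26}) & $\infty$\\
\hline
\end{tabular}
\caption{The cost, in nats, of not knowing $\beta$. The proofs are unaffected by whether the endpoint $\beta=1$ is included for a code.}
\label{tab}
\end{table}

\subsection{The Possible Growth Rates}

The table may suggest that the cost is governed by how close $\ell(x)$ is to $\log_2x$. The next result shows that every possible
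behavior is available among codes that lose at most one bit to Elias $\delta$, whose length function we denote by $\ell_\delta$.

\begin{proposition}
\label{rates}
For a real sequence $(r_N)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some code has $R_N([1,\infty))=r_N+O(1)$.
\item[(ii)] $r_N=\frac12\ln N+\ln f(\sqrt N)+O(1)$ for some nondecreasing concave $f:[1,\infty)\to(0,\infty)$ with $f(t)/t\to0$.
\item[(iii)] Some prefix code with nondecreasing lengths $\ell(x)\le\ell_\delta(x)+1$ has $R_N([1,\infty))=r_N+O(1)$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~A. In particular, $\ln N-R_N([1,\infty))\to\infty$ for every code.
The choice $f(t)=t^{2c-1}$ gives $c\ln N$ for any $c\in[\frac12,1)$. The ratio $R_N/\ln N$ need not converge:
for $f(t)=\sum_{i\ge1}\min\{t,t_{2i+1}\}/t_{2i}$ with $t_i=2^{i!}$, its lower limit is $\frac12$ and its upper limit is $1$.

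\section{The Elias $\omega$ Code}

No special construction is needed to approach the ceiling $\ln N$. The lengths of the Elias $\omega$ code are given by $\ell_\omega(1)=1$ and
\[
\ell_\omega(x)=\ell_\omega(n)+n+1,\qquad n=\lfloor\log_2x\rfloor,\quad x\ge2 .
\]
Write $\omega(x)=2^{-\ell_\omega(x)}$, and let $\tau(n)=\sum_{x\ge n}\omega(x)$ be the tail of the Kraft sum. The recursion gives
\begin{equation}
\label{block}
\sum_{2^n\le x<2^{n+1}}\omega(x)=\frac{\omega(n)}2,\qquad\mbox{hence}\qquad\tau(2^n)=\frac{\tau(n)}2,\qquad n\ge1 .
\end{equation}
Since $\tau(1)=\frac12+\tau(2)$, it follows that $Z(1)=\tau(1)=1$. Thus $\tau$ takes the values $1,\frac12,\frac14,\frac18,\ldots$ at
$1,2,4,16,\ldots$. If $\log^*N$ is the number of applications of $\log_2$ needed to bring $N$ to at most $1$, then
\begin{equation}
\label{tau}
2^{-\log^*N}\le\tau(N)\le2^{1-\log^*N}.
\end{equation}

\begin{proposition}
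\label{omega}
For the Elias $\omega$ code, let $K=[1,\infty)$, or $K=[1,b]$ with fixed $b>1$. As $N\to\infty$,
\[
\Rreg(K)=\ln\frac{N\tau(N)}{4}+o(1),\qquad\Rred(K)=\ln\frac{N\tau(N)}{4e}+o(1).
\]
In bits, both are $\log_2N-\log^*N+O(1)$.
\end{proposition}

The proof is given in Appendix~A.

\medskip
\noindent{\bf Main message.} An exponential family with a single parameter, confined to a compact interval, can cost asymptotically as much as a
regular family with two. The reason is that the $\omega$ code leaves the Kraft mass $\tau(N)/4$, which vanishes extremely slowly, on
integers whose codewords are longer than about $2^N$. With tails this heavy, a sum is dominated by its largest term, a phenomenon
studied by Darling \cite{Darling52}. The Boltzmann factor then acts as a hard cutoff on the longest codeword of the sample, and
the family imitates a uniform law with an unknown endpoint. The sources that produce the main term have $\beta-1\le2^{-N}$.
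With any fixed positive margin, Proposition~\ref{profile} gives $\frac12\ln N+O(1)$.

\section{Exact Constants, and the Zeta Family Revisited}

For a code of order $a$, the scaled energy $(\beta-1)U$ is approximately gamma distributed near $\beta=1$, with shape
$\theta=N(\beta-1)^2F(\beta)$. The same is true of the zeta family, with $\theta\approx N$. One may therefore regard $\theta$ as the number of
idealized particles that the $N$ symbols represent. Define
\[
A(\theta)=\frac{\theta^\theta e^{-\theta}}{\Gamma(\theta)},\qquad
B(\theta)=\frac{\exp\{\theta\,\Gamma'(\theta)/\Gamma(\theta)-\theta\}}{\Gamma(\theta)} .
\]
If $G$ has the gamma law of shape $\theta$, then $A(\theta)$ is the maximum of the density of $\ln G$, and $-\ln B(\theta)$ is the differential entropy
of $\ln G$. These are the natural constants for a scale family; see \cite{LB04} for exact minimax coding of such families.
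As $\theta\to\infty$ we have $A\sim\sqrt{\theta/2\pi}$ and $B\sim\sqrt{\theta/2\pi e}$, the constants of the classical expansions.
As $\theta\to0$ we have $A\sim\theta$ and $B\sim\theta/e$, in line with Proposition~\ref{omega}.

\begin{proposition}
\label{power}
If a code satisfies (\ref{order}) with $1<a<2$, then as $N\to\infty$,
\begin{align*}
\Rreg([1,\infty))&=\frac1a\ln(cN)+\ln\int_0^\infty A(y^{-a})\,dy+o(1),\\
\Rred([1,\infty))&=\frac1a\ln(cN)+\ln\int_0^\infty B(y^{-a})\,dy+o(1).
\end{align*}
\end{proposition}

\begin{proposition}
\label{zeta}
Let $\calH(x)=\ln x$ and fix $b\in(2,\infty]$. For $0<\delta\le1$, let $K$ be the set of real $\beta$ with $1+\delta\le\beta\le b$, and let
$J(\delta)=\int_K\sqrt{F(\beta)}\,d\beta$. As $\max\{N,1/\delta\}\to\infty$,
\[
\Rreg(K)=\ln\bigl[A(N)J(\delta)\bigr]+o(1),\qquad\Rred(K)=\ln\bigl[B(N)J(\delta)\bigr]+o(1).
\]
\end{proposition}

The proofs are given in Appendix~B. For fixed $N$ and $\delta\to0$, Proposition~\ref{zeta} turns the divergence proved in \cite{Merhav26} into
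$\Rred=\ln\ln(1/\delta)+\ln B(N)+o(1)$. For a single symbol, the constant is $-1-\gamma$, where $\gamma$ is Euler's constant. For $N\to\infty$ it gives
\[
\sup_{0<\delta\le1}\Bigl|\Rred(K)-\frac12\ln\frac N{2\pi e}-\ln J(\delta)\Bigr|\longrightarrow0 .
\]
This corrects a remark in \cite[Sec.~5]{Merhav26}, where the error term is said to be non-uniform because the redundancy diverges
as $\delta\to0$ at fixed $N$. The term $\ln J(\delta)$ accounts for that divergence, so the doubly logarithmic law found there holds with no
restriction on the order of the limits.

\section{Summary and Outlook}

For an actual code, the infinite redundancy of the idealized Hamiltonian is replaced by a growth rate in $N$ that can be read off the Kraft profile.
Over $\beta\ge1$ this rate is at least $\frac12\ln N-O(1)$, and it falls below $\ln N$ by an unbounded amount.
Proposition~\ref{rates} lists all the possibilities in between, and the Elias $\omega$ code misses the ceiling by only $\log^*N+O(1)$ bits.

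Two questions remain. The constant term for a general code is not determined here, and we expect it to depend on how the
Kraft mass is arranged within each octave of lengths. Also, tilting several length functions at once gives a family with several parameters.
Our proofs use the ordering of a one-dimensional parameter, and a counterpart of Proposition~\ref{rates} for such families would need a different argument.

\section*{Appendix A}

\noindent{\it Proofs of Propositions \ref{profile}, \ref{rates} and \ref{omega}}

\medskip
The constants $C,C',c_1,c_2,\ldots$ are positive and depend only on the code. The function $\chi$ is nondecreasing and subadditive, and
\begin{equation}
\label{chi}
\min\{s,\sqrt s\}\,\chi(t)\le\chi(st)\le\max\{s,\sqrt s\}\,\chi(t).
\end{equation}

\medskip
\noindent{\em Proof of Proposition~\ref{profile}.} Since $\Phi_N\ge1$, Lemma~\ref{tool} reduces the claim to
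\begin{equation}
\label{goal}
\Lambda_N([1+\delta,\infty))\asymp\Phi_N(\delta).
\end{equation}

{\em Upper bound.} By (\ref{cold}) and (\ref{mbounds}), $\Lambda_N([2,\infty))\le C\sqrt N$. Let $\beta=1+u$ with $0<u\le1$, and put $z=Z(2)$,
so that $z\le Z(\beta)\le1$. The probability $p_k$ of a length in $[2^k,2^{k+1})$ satisfies
\begin{equation}
\label{pk}
w_k2^{-u2^{k+1}}\le p_k\le w_k2^{-u2^k}/z .
\end{equation}
Let $Y_k$ be the sum of those $\ell(X_i)$ that lie in this range, so that $U=(\ln2)\sum_kY_k$. By (\ref{chi}) and (\ref{pk}),
\[
\bE|Y_k-\bE Y_k|\le\min\bigl\{2\bE Y_k,\sqrt{\mathrm{Var}\,Y_k}\bigr\}\le2^{k+2}\chi(Np_k)\le\frac{2^{k+2}}z\,2^{-u2^{k-1}}\chi(Nw_k).
\]
Summing over $k$ and integrating over $u$, we obtain, for $0\le u_1\le u_2\le1$,
\begin{equation}
\label{upper}
\Lambda_N([1+u_1,1+u_2])\le\frac4z\sum_{k\ge0}\chi(Nw_k)\bigl(2^{-u_12^{k-1}}-2^{-u_22^{k-1}}\bigr).
\end{equation}
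Take $u_1=\delta$ and $u_2=1$. The terms of the sum with $2^k\delta>1$ add up to at most $\sqrt N\sum_{i\ge0}2^{-2^{i-1}}<2\sqrt N$.
Each remaining term is at most $\chi(Nw_k)$. This proves the upper bound in (\ref{goal}).

{\em Lower bound.} Let $X_i'$ be independent copies of the $X_i$, and put $D_i=\ell(X_i)-\ell(X_i')$. Fix $d>0$, let $M$ count the indices with
$|D_i|\ge d$, and let $\mu=\bE M$. The $D_i$ are independent and symmetric. Conditioning on their absolute values and applying Khintchine's inequality gives
\[
2\,\bE\Bigl|\sum_i(\ell(X_i)-\bE\ell(X_i))\Bigr|\ge\bE\Bigl|\sum_iD_i\Bigr|\ge\frac1{\sqrt3}\bE\Bigl(\sum_iD_i^2\Bigr)^{1/2}\ge\frac d{\sqrt3}\bE\sqrt M .
\]
Since $M$ is binomial, $\bE M^2\le\mu+\mu^2$. By H\"older's inequality, $\mu\le(\bE\sqrt M)^{2/3}(\bE M^2)^{1/3}$, so
$\bE\sqrt M\ge\mu/\sqrt{1+\mu}\ge\chi(\mu)/\sqrt2$. Therefore
\begin{equation}
\label{lower}
m_N(\beta)\ge\frac d{15}\,\chi\bigl(N\Pr\{|D_1|\ge d\}\bigr).
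\end{equation}
Let $\ell_0=\min_x\ell(x)$. Suppose that $2^k\ge2\ell_0$ and $2^{-k}\le u\le2^{1-k}$; then $u\le1$. Under $P_{1+u}$, the length $\ell_0$ has probability at least
$4^{-\ell_0}$, and $p_k\ge w_k/16$ by (\ref{pk}). With $d=2^{k-1}$, (\ref{lower}) and (\ref{chi}) give $m_N(1+u)\ge c_12^k\chi(Nw_k)$. Hence
\[
\Lambda_N([1+2^{-k},1+2^{1-k}])\ge c_1\chi(Nw_k).
\]
These intervals have disjoint interiors, and they lie in $[1+\delta,2]$ when $2^k\delta\le1$.
For $2\le\beta\le3$, the two smallest distinct lengths have probabilities bounded below, so (\ref{lower}) with $d=1$ gives
$\Lambda_N([2,3])\ge c_2\sqrt N$. This also absorbs the finitely many terms of $\Phi_N$ with $2^k<2\ell_0$, each of which is at most $\sqrt N$. $\Box$

\medskip
\noindent{\em Proof of Proposition~\ref{rates}.} Clearly (iii) implies (i). If (i) holds, put
$f(t)=1+\sum_k\min\{tw_k,\sqrt{w_k}\}$. Then $\Phi_N(0)=\sqrt Nf(\sqrt N)$. The function $f$ is nondecreasing and concave, and
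$f(t)/t\to0$ by dominated convergence. So (ii) follows from Proposition~\ref{profile}. It remains to deduce (iii) from (ii).

{\em The profile.} We use the standard representation of a concave function as a sum of minima.
The slopes $s_j=[f(2^{j+1})-f(2^j)]/2^j$, $j\ge0$, are nonincreasing and tend to $0$. For $j\ge1$ let $b_j=s_{j-1}-s_j\ge0$, and put
$h(t)=\sum_{j\ge1}b_j\min\{t,2^j\}$. For every $i\ge0$,
\[
f(2^i)-f(1)=\sum_{0\le j<i}2^js_j=\sum_{j\ge1}b_j\bigl(\min\{2^i,2^j\}-1\bigr)=h(2^i)-s_0 .
\]
Both functions are nondecreasing, $f\ge f(1)>0$, and $h(2t)\le2h(t)$. It follows that $f\asymp1+h$ on $[1,\infty)$.
Let $a_0\ge a_1\ge\cdots$ be the sequence that contains $4^{-j}$ exactly $n_j=\lfloor4^jb_j\rfloor+1$ times, for each $j\ge1$.
Then $\sum_ka_k\le s_0+\frac13$, and
\[
\sum_k\min\{ta_k,\sqrt{a_k}\}=\sum_{j\ge1}n_j4^{-j}\min\{t,2^j\}\in[h(t),h(t)+1].
\]
Consequently,
\begin{equation}
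\label{target}
\sqrt N+\sum_k\chi(Na_k)\asymp\sqrt Nf(\sqrt N).
\end{equation}

{\em The code.} The numbers $v_k=\frac12\bigl(a_k/\sum_ia_i+2^{-k-1}\bigr)$, $k\ge0$, form a decreasing probability distribution.
Hence there is a prefix code for $k$ with nondecreasing lengths $\lambda_k=\lceil-\log_2v_k\rceil$, and $1\le\lambda_k\le k+2$.
Let $x$ have $n$ binary digits, and let $k=\lfloor\log_2n\rfloor$. Encode $x$ by the codeword of $k$, then the $k$ low-order digits of $n$, and then the
$n-1$ low-order digits of $x$. This is a prefix code with nondecreasing lengths
\[
\ell(x)=\lambda_k+k+n-1\le n+2k+1=\ell_\delta(x)+1 .
\]
The integers with a given $k$ have Kraft mass $\mu_k=2^{-\lambda_k}\asymp a_k+2^{-k}$, and their lengths lie in $[2^k,2^{k+2})$.
Thus $w_k\le\mu_{k-1}+\mu_k$ (with $\mu_{-1}=0$) and $\mu_k\le w_k+w_{k+1}$. By subadditivity and (\ref{chi}),
\[
\sum_k\chi(Nw_k)\asymp\sum_k\chi(N\mu_k)\asymp\sum_k\chi(Na_k)+\sum_k\chi(N2^{-k}).
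\]
The last sum is $O(\sqrt N)$, so (\ref{target}) and Proposition~\ref{profile} give (iii). $\Box$

\medskip
\noindent{\em Proof of Proposition~\ref{omega}.}
{\em The profile.} By induction, $\ell_\omega$ is nondecreasing and $\log_2(n+1)\le\ell_\omega(n)\le2n$. One more use of the recursion gives
$\omega(k)\le1/(k\log_2k)$ for $k\ge2$. For $k\ge1$, let \emph{class $k$} consist of the integers with $2^k\le\lfloor\log_2x\rfloor<2^{k+1}$.
The classes cover all $x\ge4$. Two applications of (\ref{block}) show that class $k$ has Kraft mass $\omega(k)/4$, and its
lengths lie in $[2^k,2^{k+3})$. Hence
\begin{equation}
\label{wk}
w_k\le\frac C{k\ln k},\qquad k\ge2 .
\end{equation}

{\em Three estimates.} Put $u_N=2^{-N}$, $K_N=[1,1+u_N]$ and $d_N=N[\psi(1)-\psi(1+u_N)]$. On class $k$ we have
$1-2^{-u_N\ell_\omega}\le2^{k+3-N}$ and $2^{-u_N\ell_\omega}\le2^{-2^{k-N}}$. We use the first bound for $k<N$ and the second for $k\ge N$.
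The classes $k\le N/2$ and the integers $x\le3$ contribute $O(2^{-N/2})$, and all other classes have mass $O(1/(N\ln N))$. Therefore
\[
1-Z(1+u_N)=\sum_x\omega(x)\bigl(1-2^{-u_N\ell_\omega(x)}\bigr)=\frac{\tau(N)}4+O\Bigl(\frac1{N\ln N}\Bigr).
\]
By (\ref{tau}), $\tau(N)\to0$ and $\tau(N)\sqrt{\ln N}\to\infty$. Hence
\begin{equation}
\label{dN}
d_N\sim N\tau(N)/4 .
\end{equation}
Next, by (\ref{goal}) and (\ref{wk}),
\begin{equation}
\label{rest}
\Lambda_N([1+u_N,\infty))\le C\sqrt N\Bigl(1+\sum_{k\le N}\sqrt{w_k}\Bigr)=O\Bigl(\frac N{\sqrt{\ln N}}\Bigr)=o(d_N).
\end{equation}
Finally, for $0<u\le u_N$,
\[
\psi(1+u)-\psi(1+2u)\le\frac{Z(1+u)-Z(1+2u)}{Z(2)}\le\frac1{Z(2)}\sum_kw_k\,u2^{k+1}\,2^{-u2^k}.
\]
The terms with $k\le N/2$ add up to $O(2^{-N/2})$. For the others we use (\ref{wk}) and the fact that $\sum_ku2^{k+1}2^{-u2^k}$ is bounded
uniformly in $u$. This gives
\begin{equation}
\label{eta}
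\eta_N:=\sup_{0<u\le u_N}N[\psi(1+u)-\psi(1+2u)]=O(1/\ln N).
\end{equation}

{\em Tilting acts as a cutoff.} Let $\beta<\beta'$ lie in $K_N$. Put $t=N[\psi(\beta)-\psi(\beta')]$ and $W=e^{-(\beta'-\beta)U}\in(0,1]$.
Then $P^N_{\beta'}/P^N_\beta=e^tW$ and $\bE_\beta W=e^{-t}$. Since $\psi$ is decreasing and $2\beta'-\beta\le1+2(\beta'-1)$,
\[
\bE_\beta W^2=e^{-N[\psi(\beta)-\psi(2\beta'-\beta)]}\ge e^{-t-\eta_N},\qquad\mbox{so}\qquad\bE_\beta[W(1-W)]\le e^{-t}\eta_N .
\]
Let $\kappa=(\ln N)^{-1/2}$, so that $\kappa\to0$ and, by (\ref{eta}), $\eta_N/\kappa\to0$. The event $W<1-\kappa$ contributes at most $e^{-t}\eta_N/\kappa$
to $\bE_\beta W$. Since $W\le1$, we conclude that
\begin{equation}
\label{cutoff}
P^N_\beta\Bigl\{\frac{P^N_{\beta'}(\bX)}{P^N_\beta(\bX)}\ge(1-\kappa)e^t\Bigr\}\ge e^{-t}\Bigl(1-\frac{\eta_N}\kappa\Bigr).
\end{equation}

{\em Regret.} By (\ref{mbounds}), $\Lambda_N(K_N)\le d_N$. For the reverse bound, fix $t>0$ and place in $K_N$ a row of
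$\lfloor d_N/t\rfloor$ consecutive intervals $[\beta,\beta']$, across each of which $N\psi$ drops by $t$. By Lemma~\ref{tool} and (\ref{cutoff}),
\[
\Lambda_N([\beta,\beta'])=S_N([\beta,\beta'])-1\ge\bE_\beta\Bigl(\frac{P^N_{\beta'}}{P^N_\beta}-1\Bigr)_+\ge1-e^{-t}-o(1),
\]
uniformly over these intervals. So $\liminf\Lambda_N(K_N)/d_N\ge(1-e^{-t})/t$. Letting $t\downarrow0$ gives $\Lambda_N(K_N)\sim d_N$.
By (\ref{rest}), $\Lambda_N(K)\sim d_N$ as well. Lemma~\ref{tool} and (\ref{dN}) now give the regret, and also the lower bound on the redundancy.

{\em Upper bound on the redundancy.} Fix $t_0>0$. For large $N$, define $\beta_0\in K_N$ by $N[\psi(\beta_0)-\psi(1+u_N)]=t_0$.
If $1\le\beta\le\beta_0$, every $t\in(0,t_0]$ is attained by some $\beta'\in K_N$. By (\ref{cutoff}), the nonnegative variable
$\Delta_\beta(K_N)-\ln(1-\kappa)$ is then at least $t$ with probability at least $e^{-t}(1-\eta_N/\kappa)$. Integration over $t$ gives
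$\bE_\beta\Delta_\beta(K_N)\ge1-e^{-t_0}-o(1)$, uniformly in such $\beta$. Hence, by (\ref{nml}),
\[
\Rred([1,\beta_0])\le\ln d_N-1+e^{-t_0}+o(1).
\]
By Lemma~\ref{tool}, (\ref{mbounds}) and (\ref{rest}), $S_N([\beta_0,\infty))\le1+t_0+o(d_N)=o(d_N)$. So (\ref{union}) extends the last bound to $[1,\infty)$.
Letting $t_0\to\infty$ completes the proof. $\Box$

\section*{Appendix B}

\noindent{\it The Gamma Approximation, and Proofs of Propositions \ref{power} and \ref{zeta}}

\begin{lemma}
\label{gamma}
Suppose that $u^2F(1+u)\sim c\,[\ln(1/u)]^{-a}$ as $u\downarrow0$, where $c>0$ and $a\ge0$. Consider any sequence of pairs $(N,u)$ along which
$u>0$ is bounded, $\theta:=Nu^2F(1+u)$ is bounded away from zero, and $\max\{N,1/u\}\to\infty$. Then
\begin{equation}
\label{local}
u\,m_N(1+u)\sim A(\theta),\qquad u\,g_N(1+u)\sim B(\theta).
\end{equation}
If, in addition, either $\rho\to\infty$, or $\rho>1$ is fixed and $\theta\to\infty$, then
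\begin{equation}
\label{gain}
\bE_{1+u}\,\Delta_{1+u}\bigl([1+u/\rho,\,1+\rho u]\bigr)\ge\ln\frac{A(\theta)}{B(\theta)}-o(1).
\end{equation}
\end{lemma}

Since the sequence is arbitrary, these conclusions hold uniformly on the ranges of $u$ used below.

\medskip
\noindent{\em Proof.} Passing to a subsequence, we may assume that $\theta\to\theta_*\in(0,\infty]$ and that $u$ converges. If the limit of $u$ is positive, then
$N\to\infty$ and $\theta_*=\infty$. Put $\beta=1+u$, $\sigma=\sqrt{NF(\beta)}=\sqrt\theta/u$ and $V=(U-N\epsilon)/\sigma$. By Taylor's formula for $\psi$,
\[
L(t):=\ln\bE_\beta e^{-tV}=\int_0^t(t-s)\frac{F\bigl(1+u(1+s/\sqrt\theta)\bigr)}{F(1+u)}\,ds,\qquad t>-\sqrt\theta .
\]
The ratio in the integrand tends to $(1+s/\sqrt{\theta_*})^{-2}$, locally uniformly on $s>-\sqrt{\theta_*}$. This follows from the hypothesis if
$u\to0$, and from the continuity of $F$ otherwise. So $L$ converges locally uniformly to $L_*(t)=\ln\bE e^{-tV_*}$. Here
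$V_*=(G-\theta_*)/\sqrt{\theta_*}$, with $G$ gamma of shape $\theta_*$ and unit scale, or $V_*$ is standard normal if $\theta_*=\infty$.
Thus $V\to V_*$ in law. The quantile functions converge almost everywhere, and also in $L^1(0,1)$ because $\bE V^2=1$.

It follows that $\varphi_\beta/\sigma$ converges uniformly to the corresponding function $\varphi_*$ of $V_*$, so the maxima converge.
The geometric means converge by dominated convergence, since $m_N\min\{v,1-v\}\le\varphi_\beta(v)\le m_N$.
For finite $\theta_*$ and $v=\Pr\{G\le x\}$,
\[
\sqrt{\theta_*}\,\varphi_*(v)=\bE\bigl[(G-\theta_*)\mathbf 1\{G>x\}\bigr]=\frac{x^{\theta_*}e^{-x}}{\Gamma(\theta_*)} .
\]
Its maximum is $A(\theta_*)$. Its geometric mean is $B(\theta_*)$, because $\bE\ln G=\Gamma'(\theta_*)/\Gamma(\theta_*)$.
For $\theta_*=\infty$, $\varphi_*(v)$ is the normal density at its $v$-quantile. Its maximum $(2\pi)^{-1/2}$ and geometric mean $(2\pi e)^{-1/2}$
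are the limits of $A(\theta)/\sqrt\theta$ and $B(\theta)/\sqrt\theta$. This proves (\ref{local}).

For (\ref{gain}), note that $\ln(P^N_{\beta+t/\sigma}/P^N_\beta)=-tV-L(t)$. The permitted values of $t$ form the interval
$[-\sqrt\theta(1-1/\rho),\sqrt\theta(\rho-1)]$, which eventually contains every compact subset of $(-\sqrt{\theta_*},\infty)$.
Realize $V$ and $V_*$ by their quantile functions. Since $\Delta_\beta\ge0$, Fatou's lemma bounds the lower limit of the left side of (\ref{gain}) from below by
$\bE\sup_t\{-tV_*-L_*(t)\}$. For finite $\theta_*$ the supremum is $G-\theta_*-\theta_*\ln(G/\theta_*)$, whose mean is $\ln[A(\theta_*)/B(\theta_*)]$.
For $\theta_*=\infty$ it is $V_*^2/2$, whose mean $\frac12$ is the limit of $\ln(A/B)$. $\Box$

\medskip
\noindent{\em Proof of Proposition~\ref{power}.} The Abelian theorem for power series \cite[Sec.~XIII.5]{Feller71} gives
$\sum_{n\ge2}n^{j-1}(\ln n)^{-a}e^{-sn}\sim s^{-j}[\ln(1/s)]^{-a}$ as $s\downarrow0$, for $j=1,2$. Taking $s=u\ln2$ and using (\ref{order}), we get
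$\bE_{1+u}\calH(X)^j\sim c\,u^{-j}[\ln(1/u)]^{-a}$. The squared mean is negligible against the second moment, so Lemma~\ref{gamma} applies.
Put $T=(cN)^{1/a}$ and $u=e^{-yT}$. Then $|du|/u=T\,dy$, and $\theta\to y^{-a}$ uniformly for $y$ in compact subsets of $(0,\infty)$. Fix $0<\eta<1$.

{\em The two ends.} We have $w_k\le Ck^{-a}$ for $k\ge1$, and $\sqrt N\asymp T^{a/2}=o(T)$. By (\ref{goal}), the range $u\ge e^{-\eta T}$ contributes to $\Lambda_N$ at most
\[
C\sqrt N\bigl(1+(\eta T)^{1-a/2}\bigr)\le C'\eta^{1-a/2}T+o(T).
\]
For the range $u\le u_2:=e^{-T/\eta}$, we use (\ref{upper}) and split the sum at $2^k=u_2^{-1/2}$. The contribution is at most
\[
CN\sum_kw_k\min\{1,u_22^k\}\le CN\sqrt{u_2}+C'N(T/\eta)^{1-a}=o(1)+\frac{C'}c\,\eta^{a-1}T .
\]
Both coefficients of $T$ tend to zero with $\eta$.

{\em The middle.} By (\ref{local}), the integrals of $m_N$ and $g_N$ over the parameters with $\eta\le y\le1/\eta$ are asymptotic to
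$T\int_\eta^{1/\eta}A(y^{-a})\,dy$ and $T\int_\eta^{1/\eta}B(y^{-a})\,dy$. These integrals have finite limits as $\eta\downarrow0$, because $1<a<2$.
Lemma~\ref{tool} therefore gives the regret and the lower bound on the redundancy.

For the upper bound, partition $[\eta,1/\eta]$ into finitely many intervals $I$, and let $K_I$ be the corresponding sets of parameters.
Enlarge the range of $u$ in $K_I$ by the factor $\rho=T$ at both ends, which moves the endpoints of $I$ by $(\ln T)/T\to0$.
Using this enlargement as $K'$ in (\ref{nml}), we obtain from Lemmas~\ref{tool} and \ref{gamma}
\[
e^{\Rred(K_I)}\le(1+o(1))\,T\int_IA(y^{-a})\,dy\cdot\max_{y\in I}\frac{B(y^{-a})}{A(y^{-a})} .
\]
By (\ref{union}), we may add these bounds and the Shtarkov sums of the two ends. Divide by $T$ and let $N\to\infty$. Then refine the partition, and finally let $\eta\downarrow0$. $\Box$

\medskip
\noindent{\em Proof of Proposition~\ref{zeta}.} Since $\zeta$ has a simple pole at $1$, $u^2F(1+u)\to1$ as $u\downarrow0$. So Lemma~\ref{gamma} applies with $c=1$ and $a=0$.
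Also, $u^2F(1+u)\asymp1$ on bounded ranges of $u$, and $J(\delta)\sim\ln(1/\delta)$ as $\delta\to0$. By passing to subsequences, it suffices to treat two cases.

{\em Case 1: $N\to\infty$, with $\delta$ arbitrary.} First let $b<\infty$, and fix $\rho\in(1,2)$. On bounded ranges of $u$ we have $\theta\to\infty$ uniformly,
so (\ref{local}) gives $m_N\sim A(N)\sqrt F$ and $g_N\sim B(N)\sqrt F$ uniformly. Since $J(\delta)\ge J(1)>0$, Lemma~\ref{tool} gives the regret and the lower bound on the
redundancy. The Jeffreys integral of $K'=[1+\delta/\rho,\,1+\rho(b-1)]$ is at most $J(\delta)+C\ln\rho$, where $C$ depends only on $b$. By (\ref{nml}) and (\ref{gain}),
\[
e^{\Rred(K)}\le(1+o(1))\,B(N)\bigl[J(\delta)+C\ln\rho\bigr].
\]
Now let $\rho\downarrow1$. If $b=\infty$, apply this result with a large finite endpoint $b'$. By (\ref{mbounds}), the remaining parameters have Shtarkov sum at most
$1+\frac12\sqrt N\int_{b'}^\infty\sqrt F$. By (\ref{cold}), for large $b'$ and $N$ this is an arbitrarily small fraction of $B(N)J(\delta)$, and (\ref{union}) completes this case.

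{\em Case 2: $N$ fixed and $\delta\to0$.} As $u\downarrow0$ we have $\theta\to N$, so $u\,m_N(1+u)\to A(N)$ and $u\,g_N(1+u)\to B(N)$.
Integration, (\ref{cold}) and Lemma~\ref{tool} give the regret and the lower bound on the redundancy. For the upper bound take $\rho=\ln(1/\delta)$.
Apply (\ref{nml}) and (\ref{gain}) to the interval $[1+\delta,1+\rho^{-2}]$, with $K'=[1+\delta/\rho,\,1+1/\rho]$. Since $S_N(K')\sim A(N)\ln(1/\delta)$, this interval has redundancy at most
$\ln[B(N)\ln(1/\delta)]+o(1)$. The remaining parameters have Shtarkov sum $O(\ln\rho)=o(\ln(1/\delta))$, and (\ref{union}) completes the proof. $\Box$

\begin{thebibliography}{99}

\bibitem{Elias75}
P.~Elias, ``Universal codeword sets and representations of the integers,''
{\em IEEE Trans.\ Inform.\ Theory}, vol.~21, pp.~194--203, 1975.

\bibitem{Merhav26}
N.~Merhav, ``Statistical physics of coding for the integers,'' arXiv:2604.00858, 2026.

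\bibitem{CB94}
B.~S.~Clarke and A.~R.~Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,''
{\em J.\ Statist.\ Plann.\ Inference}, vol.~41, pp.~37--60, 1994.

\bibitem{Rissanen96}
J.~Rissanen, ``Fisher information and stochastic complexity,''
{\em IEEE Trans.\ Inform.\ Theory}, vol.~42, pp.~40--47, 1996.

\bibitem{TB24}
J.~Takeuchi and A.~R.~Barron, ``Asymptotically minimax regret by Bayes mixtures,'' arXiv:2406.17929, 2024.

\bibitem{GH09}
P.~Gr\"unwald and P.~Harremo\"es, ``Finiteness of redundancy, regret, Shtarkov sums, and Jeffreys integrals in exponential families,''
{\em Proc.\ IEEE Int.\ Symp.\ Inform.\ Theory}, pp.~714--718, 2009. See also arXiv:0903.5399.

\bibitem{Harremoes13}
P.~Harremo\"es, ``Extendable MDL,'' arXiv:1301.6465, 2013.

\bibitem{GS97}
S.~Ghosal and T.~Samanta, ``Expansion of Bayes risk for entropy loss and reference prior in nonregular cases,''
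{\em Statistics \& Decisions}, vol.~15, pp.~129--140, 1997.

\bibitem{HO97}
D.~Haussler and M.~Opper, ``Mutual information, metric entropy and cumulative relative entropy risk,''
{\em Ann.\ Statist.}, vol.~25, pp.~2451--2492, 1997.

\bibitem{Shtarkov87}
Yu.~M.~Shtarkov, ``Universal sequential coding of single messages,''
{\em Probl.\ Inform.\ Transm.}, vol.~23, pp.~175--186, 1987.

\bibitem{Fisher30}
R.~A.~Fisher, ``Inverse probability,'' {\em Proc.\ Cambridge Philos.\ Soc.}, vol.~26, pp.~528--535, 1930.

\bibitem{Blahut72}
R.~E.~Blahut, ``Computation of channel capacity and rate-distortion functions,''
{\em IEEE Trans.\ Inform.\ Theory}, vol.~18, pp.~460--473, 1972.

\bibitem{Darling52}
D.~A.~Darling, ``The influence of the maximum term in the addition of independent random variables,''
{\em Trans.\ Amer.\ Math.\ Soc.}, vol.~73, pp.~95--107, 1952.

\bibitem{LB04}
F.~Liang and A.~R.~Barron, ``Exact minimax strategies for predictive density estimation, data compression, and model selection,''
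{\em IEEE Trans.\ Inform.\ Theory}, vol.~50, pp.~2708--2726, 2004.

\bibitem{Feller71}
W.~Feller, {\em An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed., Wiley, 1971.

\end{thebibliography}

\end{document}
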